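# Fluctuations of viscosity extragradient methods on finite-dimensional Hadamard manifolds: an integrability criterion for $C^1$ contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A viscosity method uses a contraction $\phi$ to select one solution of an equilibrium or fixed point problem. Halpern's method is the case of a constant $\phi$. We measure the cost of a given contraction by the number of jumps of size $\varepsilon$ made by the iterates. Let $\phi$ be a $C^1$ contraction of a Hadamard manifold of finite dimension $n\ge2$. We attach to it a number $\tau\ge0$, which vanishes exactly when the hyperplanes orthogonal to $\exp_x^{-1}\phi(x)$ are integrable in the sense of Frobenius.

For a pseudomonotone Lipschitz-type equilibrium problem and a nonexpansive mapping with a common solution, we give a viscosity extragradient algorithm that makes $O(\varepsilon^{-q})$ jumps for every $q>\min\{n+1,\pi/\operatorname{arccot}\tau\}$, and $O(\varepsilon^{-2})$ jumps if $\tau=0$. Conversely, consider any method that always converges to the selected fixed point and whose iterates depend continuously on the nonexpansive mapping. Its worst-case exponent is at least $2+\tau/(40(1+\tau))$. Such methods therefore never beat Halpern's exponent 2, and can match it exactly when the integrability condition holds. The condition always holds on surfaces, and fails for suitable contractions on every Hadamard manifold of dimension at least three.

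**Mathematics Subject Classification:** 47J25; 47H09; 65K15; 90C33; 53C20

**Keywords:** Equilibrium problem; Nonexpansive mapping; Viscosity; Hadamard manifold; Fluctuation bound; Frobenius condition

## 1 Introduction

Equilibrium problems give a common form to minimization, variational inequalities and Nash games [2]. Let $C$ be a nonempty closed convex subset of a Hadamard manifold $M$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The problem is

$$\text{find } x\in C \text{ such that } f(x,y)\ge0\quad\text{for all }y\in C. \tag{1.1}$$

Its solution set is denoted by $EP(f)$. Colao et al. [3] studied (1.1) on manifolds. Korpelevich's extragradient method [4] was adapted to pseudomonotone bifunctions by Quoc et al. [5], and to Hadamard manifolds by Cruz Neto et al. [6].

A mapping is *nonexpansive* if it is 1-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0\le\rho<1$. Write $\log_x=\exp_x^{-1}$ and $x\oplus_ty=\exp_x(t\log_xy)$. For a nonexpansive $T$ and a contraction $\phi$, the viscosity iteration of Moudafi [8] and Xu [9] reads

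$$x_{k+1}=Tx_k\oplus_{\alpha_k}\phi(x_k). \tag{1.2}$$

For suitable weights it converges to the *viscosity solution* $p=P_{\operatorname{Fix}(T)}\phi(p)$, where $P$ denotes the metric projection. A constant $\phi$ gives Halpern's method [7]. Ndlovu et al. [1] combined (1.2) with extragradient and inertial steps to find a common solution of (1.1) and a fixed point problem on a finite-dimensional Hadamard manifold. One of their motivations is the view that viscosity is faster than Halpern's method. Suzuki [10], on the other hand, showed that its convergence follows from that of Halpern's method.

A comparison needs a quantitative measure, and computable rates of convergence do not exist in general [11]. A standard substitute counts fluctuations [12]. Let $N_\varepsilon(x_k)$ be the supremum of those $N$ for which there are indices

$$s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N,\qquad d(x_{s_i},x_{t_i})\ge\varepsilon .$$

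We call these pairs *$\varepsilon$-jumps*. The benchmark is the following estimate, due to Halpern in Hilbert space [7]; see also [13].

**Theorem 1.1** *Let $T:C\to C$ be nonexpansive with a fixed point, let $u\in C$, and let $\alpha_k\in(0,1)$ decrease strictly. The points $y_k=Ty_k\oplus_{\alpha_k}u$ satisfy*
$$d^2(y_s,y_t)\le d^2(u,y_t)-d^2(u,y_s)\qquad(s<t).$$
*Hence $N_\varepsilon(y_k)=O(\varepsilon^{-2})$.*

On a Hadamard manifold this follows from (2.2) and the first step of the proof of Lemma 3.3 below.

For nonconstant contractions, Körnlein [14] and Kohlenbach and Pinto [15] obtained rates of metastability. The bound in [15] nests the constant-anchor bound about $\log(1/\varepsilon)$ times, which gives a count of the form $\varepsilon^{-O(\log(1/\varepsilon))}$. These results cover infinite-dimensional spaces, but do not decide whether a particular contraction costs anything.

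We decide this for $C^1$ contractions in the finite-dimensional setting of [1]. The answer depends on the *twist* $\tau$ of Definition 2.2, which measures how far $\log_x\phi(x)$ is from being locally proportional to a gradient. A method is *stable* if each iterate depends continuously on the nonexpansive mapping. Let $q(\phi)$ be the best worst-case fluctuation exponent among stable methods that always converge to the viscosity solution (Definition 2.6). Our results are as follows.

(i) For every $C^1$ contraction of a Hadamard manifold of dimension $n\ge2$,
$$2+\frac{\tau}{40(1+\tau)}\le q(\phi)\le\min\Big\{n+1,\frac{\pi}{\operatorname{arccot}\tau}\Big\}. \tag{1.3}$$
Thus $q(\phi)=2$ if and only if $\tau=0$. For $\tau\le1$, the excess $q(\phi)-2$ is comparable to $\tau$, with absolute constants.

(ii) The upper bound holds for a viscosity extragradient algorithm for the pseudomonotone common solution problem of [1]. Its constants depend on $M$, $\phi$, the weights and an initial radius, but not otherwise on the bifunction or the nonexpansive mapping.

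(iii) An upper bound $-\kappa<0$ on the curvature improves the estimate for runs whose limit is not fixed by $\phi$. For (1.2) with our weights, mixing $\phi$ with a random anchor restores the bound $O(\varepsilon^{-2})$ in expectation, at the price of a small change in the limit.

The lower bound uses a phenomenon from contact geometry. Antonelli and Young [19] showed that curves satisfying a vertical cone condition in the Heisenberg group can have Hausdorff dimension greater than 2. We find that viscosity paths obey a condition of this type, and construct rough paths for every nonzero twist by lifting a variant of Lévy's C curve [20]. Estimates of the same form as Lemma 2.5 are known for nested Galerkin approximations under the name of relaxed quasi-orthogonality [16–18].

Section 2 collects the tools. Section 3 presents the algorithm and proves (1.3). Sections 4 and 5 contain applications and examples.

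## 2 Preliminaries

Throughout, $M$ is a smooth Hadamard manifold of finite dimension $n\ge2$. We use the following standard facts [21, 22]:

$$d(x\oplus_ty,x'\oplus_ty')\le(1-t)d(x,x')+t\,d(y,y'), \tag{2.1}$$

$$d^2(y,z)\ge d^2(x,y)+d^2(x,z)-2\langle\log_xy,\log_xz\rangle. \tag{2.2}$$

The projection onto a nonempty closed convex set $E$ is nonexpansive. A point $p\in E$ equals $P_Ex$ exactly when $\langle\log_px,\log_pz\rangle\le0$ for all $z\in E$. Consequently,

$$d^2(P_Ex,z)\le d^2(x,z)-d^2(x,P_Ex)\qquad(z\in E). \tag{2.3}$$

For a mapping $T$, put $\Phi_T(x,y)=-\langle\log_xTx,\log_xy\rangle$.

**Lemma 2.1** *If $T$ is $L$-Lipschitz, then $\Phi_T(x,y)+\Phi_T(y,x)\le-(1-L)d^2(x,y)$.*

*Proof* For $x\neq y$, the derivative of $d(x\oplus_tTx,y\oplus_tTy)$ at $t=0$ is the left side divided by $d(x,y)$. By (2.1), it is at most $(L-1)d(x,y)$. □

Fix a $\rho$-contraction $\phi:M\to M$ with fixed point $\bar x$. Set

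$$\mu=1-\rho,\qquad A(x)=-\log_x\phi(x),\qquad\vartheta=\langle A,\cdot\rangle,\qquad\Phi=\Phi_\phi .$$

Then $\mu\,d(x,\bar x)\le|A(x)|\le2d(x,\bar x)$. The viscosity solution in a set $E$ is the point $p\in E$ with $\Phi(p,z)\ge0$ for all $z\in E$. It is unique by Lemma 2.1.

**Definition 2.2** Let $\phi$ be $C^1$. For $v,w\in T_xM$, put
$$Q(v)=\langle\nabla_vA,v\rangle,\qquad\omega(v,w)=\tfrac12\big(\langle\nabla_vA,w\rangle-\langle\nabla_wA,v\rangle\big)=\tfrac12d\vartheta(v,w).$$
Lemma 2.1 gives $Q(v)\ge\mu|v|^2$. The *twist* at $x\ne\bar x$ is
$$\tau(x)=\max\{\omega(v,w):\ v,w\perp A(x),\ Q(v)=Q(w)=1\},$$
and $\tau=\sup_{x\ne\bar x}\tau(x)$. We call $\phi$ *integrable* if $\tau=0$, or equivalently $\vartheta\wedge d\vartheta=0$.

When $n=2$, the space $A(x)^\perp$ is a line, so $\tau=0$.

**Lemma 2.3** *If $\phi$ is $C^1$ and the sectional curvature is at most $-\kappa\le0$, then for $x\neq\bar x$,*
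$$\operatorname{arccot}\tau(x)\ge\arccos\frac{\rho}{\cosh(\sqrt\kappa\,|A(x)|)}.$$
*In particular, $\operatorname{arccot}\tau\ge\arccos\rho$.*

*Proof* Let $u=\phi(x)$ and $s=\sqrt\kappa\,d(x,u)$. We have $\nabla A=H-B\,d\phi$, where $H$ is the Hessian of $\frac12d^2(\cdot,u)$ and $B=d(\log_x)_u$. Restrict the associated bilinear forms to $A(x)^\perp$. Hessian comparison gives $H\ge s\coth s$. By the Gauss lemma and Rauch comparison, the second form has norm at most $\rho s/\sinh s$. At $s=0$ these expressions are understood as limits.

Put $\rho'=\rho/\cosh s$. The value of the complexified form at $v+iw\neq0$ lies in a disc with a real centre $h>0$ and radius $\rho'h$. This value is $Q(v)+Q(w)\pm2i\omega(v,w)$. Hence $\tau(x)\le\tan(\arcsin\rho')$. □

**Lemma 2.4** (Frobenius; see [23, Chap. VI]) *Suppose $\vartheta_0=dz-a(\xi,z)\cdot d\xi$ is $C^1$ on an open subset of $\mathbb R^{n-1}\times\mathbb R$, and $\vartheta_0\wedge d\vartheta_0=0$. Let $Z(\xi,w)=z(1)$, where $z'(t)=a(t\xi,z(t))\cdot\xi$ and $z(0)=w$. Wherever it is defined, $Z$ is $C^1$ and*
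$$\partial_\xi Z=a(\xi,Z),\qquad\partial_wZ=\exp\int_0^1\partial_za(t\xi,z(t))\cdot\xi\,dt .$$

For $0<\gamma<1$, we need the classical integrals
$$I_s=\int_0^\infty\frac{\sin h}{h^{1+\gamma}}dh,\qquad I_c=\int_0^\infty\frac{1-\cos h}{h^{1+\gamma}}dh,\qquad\frac{I_s}{I_c}=\tan\frac{\pi\gamma}2. \tag{2.4}$$

**Lemma 2.5** *Let $0<\gamma<1$ and $t\ge0$ satisfy $t\tan(\pi\gamma/2)<1$. There are $\eta,K>0$, depending only on $\gamma$ and $t$, with the following property. Let $\xi_0,\dots,\xi_{N-1}$ lie in a Euclidean space with a skew form $\omega$ of norm at most $t$. Suppose numbers $\zeta_{ij}\in[0,B]$, with $\zeta_{ii}=0$, satisfy*
$$|\xi_j-\xi_i|^2\le(2+\eta)\zeta_{ij},$$
$$(1-\eta)(\zeta_{ij}+\zeta_{jk})\le\zeta_{ik}+\omega(\xi_j-\xi_i,\xi_k-\xi_j)$$
*for $i\le j\le k$. Then $\sum_i\zeta_{i,i+1}\le KBN^{1-\gamma}$.*

*Proof* Let $\xi(s)=\xi_{\lfloor s\rfloor}-\xi_0$ on $[0,N)$ and $\xi(s)=0$ elsewhere. For $h>0$, put $\Delta_h(s)=\xi(s+h)-\xi(s)$ and
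$$Y(h)=\int_0^{(N-h)_+}\zeta_{\lfloor s\rfloor,\lfloor s+h\rfloor}\,ds,\qquad E(h)=\int_{\mathbb R}|\Delta_h|^2,\qquad G(h)=\int_{\mathbb R}\omega(\Delta_h(s),\Delta_h(s+h))\,ds .$$
Integrating the hypotheses gives
$$E(h)\le(2+\eta)Y(h)+KB\min\{h,N\},$$
$$2(1-\eta)Y(h)-Y(2h)\le G(h)+KB\min\{h,N\}. \tag{2.5}$$
Indeed, all integrands are $O(B)$. For $h<N/2$, the omitted boundary intervals have total length $O(h)$. For $h\ge N/2$, each integral is $O(BN)$.

Write the unitary Fourier transform of $\xi$ as $v+iw$. Set $e=2(|v|^2+|w|^2)$ and $g=-4\omega(v,w)$, so that $|g|\le te$. Plancherel's theorem yields
$$E(h)=\int_0^\infty2(1-\cos h\nu)e(\nu)\,d\nu,\qquad G(h)=\int_0^\infty(2\sin h\nu-\sin2h\nu)g(\nu)\,d\nu .$$
Since $e$ is bounded and is $O(\nu^{-2})$, Fubini's theorem applies. With (2.4) it gives
$$\int_0^\infty\frac{G(h)}{h^{1+\gamma}}dh\le\frac{2-2^\gamma}2\,t\tan\frac{\pi\gamma}2\int_0^\infty\frac{E(h)}{h^{1+\gamma}}dh .$$
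For $h<1$ we have $Y(h)=h\sum_i\zeta_{i,i+1}$. Thus $J=\int_0^\infty Y(h)h^{-1-\gamma}dh$ is finite and is at least $\sum_i\zeta_{i,i+1}$. Integrating the two inequalities in (2.5) against $h^{-1-\gamma}$, we obtain
$$\Big[2-2^\gamma-2\eta-(2-2^\gamma)\big(1+\tfrac\eta2\big)t\tan\tfrac{\pi\gamma}2\Big]J\le KBN^{1-\gamma}.$$
The bracket is positive for small $\eta$. □

**Definition 2.6** A *method for $\phi$* assigns to each nonexpansive $S:M\to M$ with a fixed point a sequence $x_k(S)$ that converges to the viscosity solution in $\operatorname{Fix}(S)$. It is *stable* if each map $S\mapsto x_k(S)$ is continuous for uniform convergence on $M$. The number $q(\phi)$ is the infimum of those $q$ for which some stable method satisfies $N_\varepsilon(x_k(S))=O(\varepsilon^{-q})$ for every $S$. The implied constant may depend on $S$.

The definition places no restriction on the work done per iterate.

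## 3 Main results

Let $C\subset M$ be nonempty, closed and convex, with $\phi(C)\subset C$. Let $S:C\to C$ be nonexpansive, and suppose $\Omega=EP(f)\cap\operatorname{Fix}(S)\ne\emptyset$. We assume:

(D1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

(D2) $f(x,y)+f(y,z)\ge f(x,z)-c_1d^2(x,y)-c_2d^2(y,z)$, with $c_1,c_2>0$;

(D3) $f(x,\cdot)$ is convex and lower semicontinuous;

(D4) $f(\cdot,y)$ is upper semicontinuous.

**Algorithm 3.1** Choose $x_0,x_1\in C$, $\iota\ge0$, $0<\lambda<\min\{\frac1{2c_1},\frac1{2c_2}\}$ and $0<\beta\le\frac12$. For $k\ge1$, put $\alpha_k=(k+1)^{-\beta}$ and $m=\lfloor\log_2k\rfloor$.

*Step 1.* With the convention $1/0=\infty$, compute
$$\iota_k=\min\Big\{\iota,\frac1{(k+1)d(x_k,x_{k-1})}\Big\},\qquad w_k=P_C\exp_{x_k}(-\iota_k\log_{x_k}x_{k-1}).$$

*Step 2.* If $k=2^m$, compute and store
$$u_m=\operatorname*{argmin}_{v\in C}\big\{\lambda f(x_k,v)+\tfrac12d^2(x_k,v)\big\},\qquad C_m=\{v\in C:f(u_m,v)\le0\}.$$

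*Step 3.* Compute $t_k=Sw_k\oplus_{1/2}W_mw_k$, where
$$W_mx=P_{C_0}x\oplus_{1/2}\big(P_{C_1}x\oplus_{1/2}(\cdots\oplus_{1/2}P_{C_m}x)\big).$$

*Step 4.* Set $x_{k+1}=t_k\oplus_{\alpha_k}\phi(x_k)$.

By (D1) and (D3), the sets $C_m$ are closed and convex and contain $\Omega$. The averaging in Step 3 is a geodesic form of a device of Bruck [24].

A finite or infinite sequence $(p_j)$ is a *chain* if $\Phi(p_i,p_j)\ge0$ for all $i<j$. It is *strict* if $\Phi(p_i,p_j)\ge\eta\,d^2(p_i,p_j)$ for some $\eta>0$ and all $i<j$. Subsequences of chains are chains. We shall show that the algorithm follows a chain, and that every stable method can be forced to follow the tail of any bounded strict chain.

Below, $D$ is a closed ball centred at $\bar x$, and $K$ denotes constants that may change from line to line.

**Lemma 3.2** *There is $K=K(M,\phi,D)$ such that every chain in a ball $\bar B(\bar x,R)\subset D$ satisfies $N_\varepsilon\le K(R/\varepsilon)^{n+1}$. In particular, bounded infinite chains converge.*

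*Proof* The gradient $\nabla_y\Phi(x,y)$ is Lipschitz in $x$ on $D\times D$. Hence there is $L\ge1$ such that, on $D$,
$$|\Phi(x,a)-\Phi(x,b)-\Phi(y,a)+\Phi(y,b)|\le L\,d(x,y)d(a,b).$$
Let $(a_i,b_i)$ be successive $\varepsilon$-jumps, of lengths $\Delta_i$. We may assume $\varepsilon\le2R$. For $i<j$, the chain condition and Lemma 2.1 give
$$\Phi(b_i,a_j)\ge0,\qquad\Phi(b_i,a_i)\le-\mu\Delta_i^2 .$$
Cover $\bar B(\bar x,R)$ by $K(R/\varepsilon)^n$ balls centred in it, of radius $r=\mu\varepsilon/(8L)$. If $a_i$ and $a_j$ lie in the same ball $B(x,r)$, then
$$\Phi(x,a_j)-\Phi(x,a_i)\ge\mu\Delta_i^2-4L\Delta_ir\ge\mu\varepsilon^2/2 .$$
Since $|\Phi(x,\cdot)|\le2Rr$ on that ball, at most $KR/\varepsilon$ jumps start in it. □

**Lemma 3.3** *Let $T:C\to C$ be nonexpansive with a fixed point $p$, and let $y_k$ solve $y_k=Ty_k\oplus_{\alpha_k}\phi(y_k)$. Then $(y_k)$ is a chain in $\bar B(p,d(p,\phi(p))/\mu)$ and converges to the viscosity solution in $\operatorname{Fix}(T)$. If a sequence in $C$ satisfies*
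$$d\big(x_{k+1},Tx_k\oplus_{\alpha_k}\phi(x_k)\big)\le K_0/(k+1), \tag{3.1}$$
*then $d(x_k,y_k)\le Kk^{-1/2}$, and*
$$N_\varepsilon(x_k)\le N_{\varepsilon/2}(y_k)+K\varepsilon^{-2}\qquad(0<\varepsilon\le1). \tag{3.2}$$
*Here $K$ depends only on $\rho,\beta,K_0$ and bounds for $d(x_1,p)$ and $d(p,\phi(p))$.*

*Proof* By (2.1), the map $G_kx=Tx\oplus_{\alpha_k}\phi(x)$ is a $(1-\mu\alpha_k)$-contraction. It moves $p$ by $\alpha_kd(p,\phi(p))$. This gives the existence and the location of $y_k$.

Put $\nu_k=\alpha_k/(1-\alpha_k)$. Then $\Phi_T(y_k,\cdot)=-\nu_k\Phi(y_k,\cdot)$. For $s<t$, Lemma 2.1, applied first to $T$ and then to $\phi$, gives
$$0\le\nu_s\Phi(y_s,y_t)+\nu_t\Phi(y_t,y_s)\le(\nu_s-\nu_t)\Phi(y_s,y_t).$$
Thus $(y_k)$ is a chain.

By Lemma 3.2 it converges, and its limit is fixed by $T$ because $\alpha_k\to0$. For $z\in\operatorname{Fix}(T)$, Lemma 2.1 gives $\Phi_T(y_k,z)\le0$, so $\Phi(y_k,z)\ge0$. This identifies the limit.

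Next,
$$d(y_k,y_{k+1})\le\frac{(\alpha_k-\alpha_{k+1})\,d(Ty_k,\phi(y_k))}{\mu\alpha_{k+1}}\le\frac K{k+1}.$$
Hence $e_k=d(x_k,y_k)$ satisfies $e_{k+1}\le(1-\mu\alpha_k)e_k+K_1/(k+1)$. The bound $e_k\le K_2(k+1)^{\beta-1}$ passes from $k$ to $k+1$ once $K_2\ge2K_1/\mu$ and $(k+1)^{\beta-1}\le\mu/2$. Enlarging $K_2$ covers the earlier indices. Since $\beta\le\frac12$, we have $e_k\le\varepsilon/4$ for $k\ge K\varepsilon^{-2}$, and (3.2) follows. □

**Lemma 3.4** *The iterates of Algorithm 3.1 converge to the viscosity solution in $\Omega$. They satisfy (3.1) for a nonexpansive $T$ with $\Omega\subset\operatorname{Fix}(T)$. For any $p\in\Omega$, the constant $K_0$ depends only on $\rho$, $d(x_1,p)$ and $d(p,\phi(p))$.*

*Proof* We have $d(w_k,x_k)\le1/(k+1)\le\alpha_k$. By (2.1) and induction,
$$d(x_k,p)\le\max\big\{d(x_1,p),\,(1+d(p,\phi(p)))/\mu\big\}.$$
Also $d(W_mx,W_{m+1}x)\le2^{-m}d(x,p)$. Thus $W_m$ converges to a nonexpansive map $W$, and (3.1) holds for $Tx=Sx\oplus_{1/2}Wx$. Moreover,
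$$d(Tx,p)\le\tfrac12d(x,p)+\sum_{i\ge0}2^{-i-2}d(P_{C_i}x,p).$$
By (2.3), every fixed point of $T$ lies in all the $C_i$. Consequently $\operatorname{Fix}(T)=\operatorname{Fix}(S)\cap\bigcap_iC_i\supset\Omega$.

By Lemma 3.3, $x_k$ converges to the viscosity solution $x^*$ in this set. It remains to prove $x^*\in EP(f)$. Put $v_m=x_{2^m}$. Strong convexity of the objective in Step 2 gives, for $y\in C$,
$$2\lambda\big(f(v_m,y)-f(v_m,u_m)\big)\ge d^2(v_m,u_m)+d^2(u_m,y)-d^2(v_m,y).$$
With (D2), this yields
$$2\lambda f(u_m,y)\ge(1-2\lambda c_2)d^2(u_m,y)-d^2(v_m,y).$$
Taking $y=x^*\in C_m$ shows that $u_m\to x^*$. By (D4), it follows that $f(x^*,y)\ge-c_2d^2(x^*,y)$ for every $y\in C$. Replace $y$ by $x^*\oplus_ty$, use convexity, divide by $t$ and let $t\downarrow0$. We obtain $f(x^*,y)\ge0$. □

For the rest of this section, $\phi$ is $C^1$. Let $x\in D\setminus\{\bar x\}$, $\ell=|A(x)|$ and $U=B(x,\delta\ell)$. Use normal coordinates at $x$, and write
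$$a=\xi_a+z_aA(x)/\ell,\qquad\xi_a\perp A(x).$$
Let $Q$ and $\omega$ be the forms at $x$. Let $\zeta(a,b)$ be the integral of $\vartheta$ along the coordinate segment from $a$ to $b$. The symbol $o(1)$ refers to $\delta\to0$, uniformly in $x$ and in the points of $U$.

**Lemma 3.5** *For $a,b,c\in U$, we have $d(a,b)=(1+o(1))|b-a|$, and*

(a) $\zeta(a,b)=\Phi(a,b)+\frac12Q(b-a)+o(1)|b-a|^2$;

(b) $\zeta(a,b)+\zeta(b,c)-\zeta(a,c)=\omega(b-a,c-b)+o(1)|b-a|\,|c-b|$;

(c) $\zeta(a,b)=\ell(z_b-z_a)+o(1)\ell|b-a|$;

(d) $|z_b-z_a|=o(1)\big(|\xi_b-\xi_a|+|\zeta(a,b)|^{1/2}\big)$.

*Proof* By compactness of $D$, the metric on $U$ is $I+o(1)$ and its Christoffel symbols are $o(1)$. The geodesic equation therefore gives
$$\log_ab=b-a+o(1)|b-a|^2 .$$
The coordinate derivative of $\vartheta$ is $\nabla A(x)+o(1)$. Taylor expansion proves (a) and (c), and Stokes' theorem on the coordinate triangle proves (b). Finally, $|\zeta|\le K\delta\ell^2$, so $|\zeta|/\ell=o(1)|\zeta|^{1/2}$. Together with (c), this proves (d). □

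**Lemma 3.6** *Let $t\ge0$ and $q>\pi/\operatorname{arccot}t$. There are $\delta,K>0$ such that, whenever $x\in D\setminus\{\bar x\}$ and $\tau(x)\le t$, every chain in $U$ satisfies*
$$N_\varepsilon\le K(\ell/\varepsilon)^q\qquad(\varepsilon>0).$$
*If $\phi$ is integrable, the same holds with $q=2$.*

*Proof* Let $a$ precede $b$ in the chain. Lemma 3.5(a) gives $\zeta(a,b)\ge(\frac12-o(1))Q(b-a)$. Using also (d), we get
$$d^2(a,b)\le K\zeta(a,b),\qquad z_b-z_a=o(1)\zeta(a,b)^{1/2},\qquad Q(\xi_b-\xi_a)\le(2+o(1))\zeta(a,b).$$
For ordered chain points $a,b,c$, we may thus replace the right side of (b) by
$$\omega(\xi_b-\xi_a,\xi_c-\xi_b)+o(1)\big(\zeta(a,b)+\zeta(b,c)\big).$$
Equip $A(x)^\perp$ with the norm $Q^{1/2}$ and put $\gamma=2/q$. For small $\delta$, Lemma 2.5 applies to the $2N$ endpoints of any $N$ successive $\varepsilon$-jumps. It gives $N\varepsilon^2\le K\ell^2N^{1-\gamma}$, which is the first claim.

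Now suppose $\tau=0$. On $B(x,3\delta\ell)$, write $\vartheta=h\,(dz-a\cdot d\xi)$, where
$$h=(1+o(1))\ell,\qquad|a|\le K\delta,\qquad|\nabla a|\le K/\ell .$$
For $|\xi|<\delta\ell$ and $|w|<2\delta\ell$, Lemma 2.4 gives $|Z-w|\le K\delta^2\ell$ and $\partial_wZ=1+o(1)$. We can therefore solve $z=Z(\xi,w)$ for $w$ throughout $U$. The function $V=\ell w$ satisfies $|V|\le K\ell^2$ and $dV=(1+o(1))\vartheta$, with a scalar factor.

Let $c:[0,1]\to U$ be the geodesic from a chain point $p_i$ to a later one $p_j$. Since $Q\ge\mu|\cdot|^2$ everywhere,
$$\vartheta(c'(s))\ge\Phi(p_i,p_j)+\mu s\,d^2(p_i,p_j)\ge\mu s\,d^2(p_i,p_j).$$
Hence $V(p_j)-V(p_i)\ge\mu\,d^2(p_i,p_j)/4$. Summation proves the second claim. □

**Theorem 3.7** *Let $\phi$ be a $C^1$ contraction, and suppose that (D1)–(D4) hold and $\Omega\neq\emptyset$. Let $R$ bound $d(\bar x,x_1)$ and $\operatorname{dist}(\bar x,\Omega)$. Algorithm 3.1 converges to the viscosity solution in $\Omega$, and*
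$$N_\varepsilon(x_k)\le K\varepsilon^{-q}\qquad(0<\varepsilon\le1)$$
*in each of the following cases:*

(i) $q=n+1$;

(ii) $q>\pi/\operatorname{arccot}\tau$;

(iii) *$q=2$ and $\phi$ is integrable.*

*The constant depends only on $M,\phi,\beta,R,q$. The same conclusions hold for (1.2) with the weights of Algorithm 3.1 and $\Omega=\operatorname{Fix}(T)\neq\emptyset$.*

*Proof* By Lemmas 3.3 and 3.4, it suffices to bound the jumps of a chain in a fixed ball $D=\bar B(\bar x,R_0)$. Case (i) is Lemma 3.2.

For the other cases, put $R_j=2^{-j}R_0$. Give a jump level $j$ if its endpoint farther from $\bar x$ lies in the annulus $R_j/2<d(\bar x,\cdot)\le R_j$. On this annulus, $\mu R_j/2\le|A|\le2R_j$. Take $\delta$ from Lemma 3.6 and set $r_j=\delta\mu R_j/4$.

By Lemma 3.2, at most $K$ jumps of level $j$ have length at least $r_j$. There are none unless $\varepsilon\le2R_j$.

To count the shorter jumps, cover the annulus by at most $K$ balls $B(x,r_j)$ centred in it. Each shorter jump lies entirely in one of the balls $B(x,2r_j)\subset B(x,\delta|A(x)|)$, where Lemma 3.6 applies.

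Thus level $j$ contains at most $K(R_j/\varepsilon)^q$ jumps. Summing over $j$ completes the proof. □

We turn to the converse.

**Lemma 3.8** (i) *For each $0<q<2$, there are $c>0$ and a bounded strict chain with $N_\varepsilon\ge c\varepsilon^{-q}$ for all small $\varepsilon$.*

(ii) *If $\tau>0$, the same holds for $q=2+\tau/(40(1+\tau))$.*

*Proof* (i) Use normal coordinates at any $x\ne\bar x$. Let $\nu=A(x)/\ell$ and choose a unit vector $e\perp\nu$. The vector
$$e(z)=e-\frac{\vartheta_{z\nu}(e)}{\vartheta_{z\nu}(\nu)}\,\nu$$
is Lipschitz in $z$ near zero and is annihilated by $\vartheta_{z\nu}$. For a large constant $\Lambda$ and all sufficiently large $j$, put
$$\epsilon_j=j^{-1/q},\qquad z_j=-\Lambda\sum_{i\ge j}\epsilon_i^2,\qquad p_j=z_j\nu+(-1)^j\epsilon_je(z_j).$$
For $i<j$, write $h=z_j-z_i\ge\Lambda\epsilon_i^2$. Then
$$p_j-p_i=h\nu+\big((-1)^j\epsilon_j-(-1)^i\epsilon_i\big)e(z_i)+O(\epsilon_jh),$$
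and $\vartheta_{p_i}(e(z_i))=O(\epsilon_i)$. For large $i$, it follows that
$$\Phi(p_i,p_j)\ge\ell h/2-K\epsilon_i^2\ge\ell h/4 .$$
Here $K$ is independent of $\Lambda$, and we take $\Lambda\ge4K/\ell$. Since $d^2(p_i,p_j)=O(h)$, the chain is strict. The bound $d(p_j,p_{j+1})\ge\epsilon_j$ gives (i).

(ii) Choose $x$ with $t=\tau(x)>0$, and set
$$\sigma=\frac t{100(1+t)},\qquad r^2=\frac{1+\sigma}2,\qquad h=\sqrt{r^2-\tfrac14},\qquad\Lambda=\frac{th}\sigma .$$
Then $r<3/4$, $h\ge1/2$ and $\Lambda\ge50(1+t)$. Choose a plane in $A(x)^\perp$ on which the twist is attained. Identify it with $\mathbb C$ so that $Q$ is the squared modulus and $\omega(v,w)=t\operatorname{Im}(\bar vw)$.

Take $\delta$ small, then $\ell_0$ small, and put $\ell_j=r^j\ell_0$. Define $\xi$ on the dyadic numbers in $[0,1]$ by $\xi(0)=0$, $\xi(1)=\ell_0$, and
$$\xi\Big(\frac{s+s'}2\Big)=\xi(s)+\big(\tfrac12-ih\big)\big(\xi(s')-\xi(s)\big)$$
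on each dyadic interval $[s,s']$. An interval of generation $j$ has an increment of modulus $\ell_j$. The value of $\omega$ on the increments of its two halves is $th\,\ell_j^2$.

*Lifting the curve.* We choose points $p(s)\in U$, with $\xi$-coordinate $\xi(s)$, such that
$$|\zeta(p(s),p(s'))-\Lambda\ell_j^2|\le\ell_j^2 \tag{3.3}$$
on each interval of generation $j$. Let $p(0)=x$. By Lemma 3.5(c) and the intermediate value theorem, there is $p(1)$ with $z$-coordinate in $[-\ell_0,\ell_0]$ and $\zeta(p(0),p(1))=\Lambda\ell_0^2$.

Suppose (3.3) holds for endpoints $a,b$. By Lemma 3.5(d), $z_b-z_a=o(1)\ell_j$. Let $c$ have the $\xi$-coordinate prescribed for the midpoint. At $z_c=z_a\pm\ell_j$, Lemma 3.5(c) gives
$$\zeta(a,c)-\zeta(c,b)=(\pm2+o(1))\,\ell\,\ell_j .$$
Choose $z_c$ between these values so that $\zeta(a,c)=\zeta(c,b)$. By (b), the common value is $O(\ell_j^2)$. By (d), both new $z$-increments are then $o(1)\ell_j$. Applying (b) again gives
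$$2\zeta(a,c)=\zeta(a,b)+(th+o(1))\ell_j^2 .$$
Since $th=\Lambda\sigma$ and $2\ell_{j+1}^2=(1+\sigma)\ell_j^2$, we conclude that
$$|2\zeta(a,c)-2\Lambda\ell_{j+1}^2|\le(1+o(1))\ell_j^2\le2\ell_{j+1}^2 .$$
This proves (3.3) for the two halves. The errors are uniform in $j$. All points used lie within $K\sum_j\ell_j$ of $x$, and hence in $U$.

*Strictness.* Let $s<s'$ be dyadic. Split $[s,s']$ into maximal dyadic intervals, with lifted endpoints $a_0,\dots,a_m$. At most two intervals belong to each generation. Let $j$ be the generation of a longest one. The moduli of the $\xi$-increments sum to at most $2\ell_j/(1-r)\le8\ell_j$. The absolute values of the $z$-increments sum to $o(1)\ell_j$.

Apply Lemma 3.5(b) to the triples $(a_0,a_{i-1},a_i)$ and sum. By (3.3),
$$\zeta(a_0,a_m)\ge\sum_i\zeta(a_{i-1},a_i)-\frac t2(8\ell_j)^2-o(1)\ell_j^2\ge(\Lambda-1-32t-o(1))\ell_j^2 .$$
Also $\frac12Q(a_m-a_0)\le(32+o(1))\ell_j^2$. Lemma 3.5(a) now yields
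$$\Phi(p(s),p(s'))\ge\ell_j^2\ge\eta\,d^2(p(s),p(s')),$$
with $\eta>0$ independent of $s,s'$.

*Counting.* Fix an integer $L\ge2$. For $j=1,2,\dots$, list in increasing order the multiples of $2^{-Lj}$ in $[1-2^{-j},1-2^{-j-1})$. Their images under $p$ form a bounded strict chain. Its $j$th block has $2^{(L-1)j-1}$ points, with consecutive distances at least $cr^{Lj}$. Hence, for small $\varepsilon$,
$$N_\varepsilon\ge c'\varepsilon^{-q_0(1-1/L)},\qquad q_0=\frac2{1-\log_2(1+\sigma)}>2+2.8\,\sigma .$$
Taking $t$ close to $\tau$ and $L$ large proves (ii). □

**Lemma 3.9** *Let $(p_j)$ be a bounded strict chain. For every stable method for $\phi$, there is a nonexpansive $S$ with a fixed point such that*
$$N_\varepsilon(x_k(S))\ge N_{3\varepsilon}(p_j)-O(\log(1/\varepsilon))\qquad(\varepsilon\to0).$$
*If $M$ has constant curvature, strictness is not needed.*

*Proof* We may assume that the chain is infinite. Put $h_i(y)=\eta\,d^2(p_i,y)-\Phi(p_i,y)$. The Hessian of $y\mapsto\langle v,\log_py\rangle$ vanishes at $y=p$ and is continuous in $(p,v,y)$. After discarding finitely many terms, all $p_i$ therefore lie in a small closed ball $B$ about their limit, on which every $h_i$ is convex. The sets
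$$\Omega_j=\{y\in B:h_i(y)\le0\text{ for all }i\le j\}$$
are compact, convex and decreasing. Each $p_j$ is the viscosity solution in $\Omega_j$. In constant curvature we can take $\eta=0$, since half-spaces are then convex.

Define
$$S_1=P_{\Omega_1},\qquad S_{j+1}x=S_jx\oplus_{\theta_j}P_{\Omega_{j+1}}x,\qquad0<\theta_j<1 .$$
These maps are nonexpansive and take values in $B$. By (2.1) and (2.3), $\operatorname{Fix}(S_j)=\Omega_j$.

Once $S_j$ is fixed, choose $k_j>k_{j-1}$ with $d(x_{k_j}(S_j),p_j)<2^{-j}$. By stability, this inequality persists within some uniform distance $\delta_j>0$ of $S_j$. Choose $\theta_j$ so that
$$\theta_j\operatorname{diam}B\le2^{-j}\min_{i\le j}\delta_i .$$
The uniform limit $S$ is nonexpansive, fixes $\lim p_j$, and lies within $\delta_j$ of each $S_j$. Thus $d(x_{k_j}(S),p_j)<2^{-j}$ for all $j$, which proves the estimate. □

**Theorem 3.10** *Let $\phi$ be a $C^1$ contraction of a Hadamard manifold of finite dimension $n\ge2$. Then (1.3) holds. If $\tau>0$, then for every stable method for $\phi$ there are a nonexpansive $S$ with a fixed point and $c>0$ such that*
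$$N_\varepsilon(x_k(S))\ge c\,\varepsilon^{-2-\tau/(40(1+\tau))}\qquad\text{for all small }\varepsilon .$$

*Proof* The lower bounds follow from Lemmas 3.8 and 3.9. Algorithm 3.1 with $C=M$ and $f=0$ is a stable method, so Theorem 3.7 gives the upper bound. □

**Corollary 3.11** *Under the hypotheses of Theorem 3.10, the following are equivalent:*

(i) *$\phi$ is integrable;*

(ii) *Algorithm 3.1 makes $O(\varepsilon^{-2})$ jumps on every problem satisfying the assumptions of this section;*

(iii) $q(\phi)=2$.

*All three hold when $n=2$.*

## 4 Applications

### 4.1 Rates of metastability

**Corollary 4.1** *In the setting of Theorem 3.7, let $g:\mathbb N\to\mathbb N$, $\tilde g(k)=k+g(k)$ and $N=\lfloor K\varepsilon^{-q}\rfloor$. There is $k\le\tilde g^{(N)}(1)$ such that $d(x_i,x_j)<\varepsilon$ for all $i,j\in[k,k+g(k)]$.*

*Proof* One of the $N+1$ intervals $[\tilde g^{(i)}(1),\tilde g^{(i+1)}(1)]$, $0\le i\le N$, contains no $\varepsilon$-jump. □

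The number of iterations of $\tilde g$ is polynomial in $1/\varepsilon$. Unlike the constants in [15], ours depend on $M$ and $\phi$.

### 4.2 The effect of curvature

**Corollary 4.2** *In the setting of Theorem 3.7, let $p=\lim x_k$.*

(i) *If the curvature is at most $-\kappa<0$ and $r=d(p,\phi(p))>0$, then $N_\varepsilon(x_k)=O(\varepsilon^{-q})$ for every*
$$q>\frac{\pi}{\arccos\big(\rho/\cosh(\sqrt\kappa\,r)\big)}.$$

(ii) *If the curvature is constant, then $N_\varepsilon(x_k)=O(\varepsilon^{-q})$ for every $q>q(\phi)$. Thus no stable method has a smaller worst-case exponent.*

*In both cases, the constants may depend on the run.*

*Proof* For (i), a tail of the chain $(y_k)$ lies in the ball of Lemma 3.6 centred at $p$. Apply that lemma, Lemma 2.3 and (3.2).

For (ii), choose a stable method with bound $O(\varepsilon^{-q})$. The last assertion of Lemma 3.9 forces the same bound on $(y_k)$, and (3.2) applies. □

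### 4.3 Random anchors

If a small change of the selected point is acceptable, randomization removes the cost of the twist.

**Theorem 4.3** *Let $\phi$ be a $\rho$-contraction of $M$, not necessarily differentiable, and let $T:M\to M$ be nonexpansive with a fixed point. Fix $0<\sigma<1$, choose $v$ uniformly in $B(\bar x,1)$, and put $\phi_v(x)=\phi(x)\oplus_\sigma v$. Iteration (1.2), with $\phi_v$ and the weights of Algorithm 3.1, satisfies*
$$\mathbb E\,N_\varepsilon(x_k)\le K\varepsilon^{-2}\qquad(0<\varepsilon\le1).$$
*Here $K$ depends only on $M,\phi,\beta,\sigma$ and bounds for $d(\bar x,x_1)$ and $\operatorname{dist}(\bar x,\operatorname{Fix}(T))$. The limit is within $\sigma\,d(\phi(p),v)/\mu$ of the viscosity solution $p$ for $\phi$.*

*Proof* Let $J_ku$ be the fixed point of $x\mapsto Tx\oplus_{\alpha_k}u$. By (2.1), $J_k$ is nonexpansive. The implicit iterates for $\phi_v$ satisfy $y_k=J_ku_k$, where $u_k=\phi_v(y_k)$. All these points lie in a fixed ball. By (3.2), it suffices to count the jumps of $(y_k)$.

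Put $\eta=\mu\varepsilon/5$, and take an $\eta$-net of that ball with at most $K\varepsilon^{-n}$ points. For each net point $c$, Theorem 1.1 splits the indices into at most $K\varepsilon^{-2}$ consecutive blocks, on each of which $(J_kc)$ has diameter at most $2\eta$. Call the last index of a finite block a *break* of $c$. The breaks do not depend on $v$.

Let $(s,t)$ be an $\varepsilon$-jump of $(y_k)$, and choose $c$ within $\eta$ of $u_s$. For $k$ in the block containing $s$,
$$d(y_k,y_s)\le d(u_k,u_s)+d(J_ku_s,J_su_s)\le\rho\,d(y_k,y_s)+4\eta .$$
Hence $d(y_k,y_s)<\varepsilon$. The block therefore ends at a break $k\in[s,t)$, and $d(u_k,c)\le2\varepsilon$. Different jumps give different indices $k$. So $N_\varepsilon(y_k)$ is at most the number of pairs $(c,k)$, with $k$ a break of $c$, for which $d(u_k,c)\le2\varepsilon$.

We can recover $v$ from $u_k$ by
$$v=\exp_b(\sigma^{-1}\log_bu_k),\qquad b=\phi(J_ku_k).$$
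This is a Lipschitz function of $u_k$ on the fixed ball, uniformly in $k$. Each pair thus contributes with probability at most $K\varepsilon^n$. There are at most $K\varepsilon^{-n-2}$ pairs, which proves the bound.

Finally, the limit $p_v=P_{\operatorname{Fix}(T)}\phi_v(p_v)$ satisfies $d(p_v,p)\le\rho\,d(p_v,p)+\sigma\,d(\phi(p),v)$. □

## 5 Examples

**Example 5.1** A constant $\phi\equiv u$ is integrable, since $A$ is the gradient of $\frac12d^2(\cdot,u)$.

For an affine contraction $\phi(x)=Lx+b$ of $\mathbb R^n$, the form $d\vartheta$ is constant and $A$ is onto. If $n\ge3$, every plane is orthogonal to some nonzero $A(x)$. Hence $q(\phi)=2$ exactly when $L$ is symmetric.

**Example 5.2** Let $M$ be any Hadamard manifold of dimension $n\ge3$, and let $0<\rho<1$. Fix $x\ne u$, and let $J\ne0$ be a skew map of $T_xM$ that annihilates $\log_xu$. Choose a smooth, compactly supported $\chi:M\to T_uM$ with
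$$\chi(x)=0,\qquad d(\log_x)_u\,d\chi_x=J .$$
For small $s>0$, the map $\phi=\exp_u(s\chi)$ is a $\rho$-contraction. The skew part of $\nabla A(x)$ is $-sJ$. Thus $\tau>0$ and $q(\phi)>2$.

**Example 5.3** The bound $\pi/\operatorname{arccot}\tau$ is asymptotically attained in large dimensions. Let $0<\theta<\pi/2$ and $\rho=\cos\theta$. On $\mathbb C^m\times\mathbb R$, define
$$\phi_m(\xi,z)=(\rho e^{-i\theta}\xi,-1).$$
Lemma 2.3 and a computation at the origin give $\tau=\cot\theta$. We show that $q(\phi_m)\to\pi/\theta$.

Put $\varpi(\xi,\xi')=\operatorname{Im}\sum_j\bar\xi_j\xi_j'$. Near the origin, use the coordinates $(\xi,w)$, where
$$w=\frac{|\xi|^2}2+\frac{(z+1)^2-1}{2\sin^2\theta}.$$
With $\psi(a,b)=w_b-w_a+\tau\varpi(\xi_a,\xi_b)$, direct expansion gives
$$\Phi(a,b)=\sin^2\theta\,\big(\psi(a,b)-\tfrac12|\xi_b-\xi_a|^2\big)-\tfrac12(z_b-z_a)^2. \tag{5.1}$$

Fix $2\theta/\pi<\gamma<1$. For $1\le j\le m$, define $a_j=(\xi_j,w_j)$ by
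$$\xi_j(\nu)=(e^{ij\nu/m}-1)\nu^{-(1+\gamma)/2},\qquad w_j=\tau I_s(j/m)^\gamma .$$
Here the span of the $\xi_j$ in $L^2((0,\infty);\mathbb C)$ is identified with $\mathbb C^m$. For $j<k$, (2.4) gives
$$|\xi_k-\xi_j|^2=2I_c\Big(\frac{k-j}m\Big)^\gamma,\qquad\psi(a_j,a_k)=\big(\tfrac12+2\eta\big)|\xi_k-\xi_j|^2,$$
where $4\eta=\tau\tan(\pi\gamma/2)-1>0$.

The maps
$$H_j(\xi,w)=\big(\xi_j+r\xi,\ w_j+r^2w-\tau r\varpi(\xi_j,\xi)\big)$$
multiply $\psi$ by $r^2$ and $\xi$-distances by $r$. For $r\le\frac12$, they map a box $\{|\xi|\le K_1,\ |w|\le K_2\}$ into itself, with $K_1,K_2$ independent of $m$. For $b,b'$ in this box,
$$\psi(H_jb,H_kb')=\psi(a_j,a_k)+O\big(r|\xi_k-\xi_j|+r^2\big).$$
Take $r=cm^{-\gamma/2}$, with $c$ small and independent of $m$. Order the attractor of the $H_j$ lexicographically by addresses. Whenever $a$ precedes $b$, self-similarity gives
$$\big(\tfrac12+\eta\big)|\xi_b-\xi_a|^2\le\psi(a,b)\le K|\xi_b-\xi_a|^2 .$$
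Also $|\xi_b-\xi_a|\ge r^j$ if the addresses first differ in position $j$.

Apply the dilation $(\xi,w)\mapsto(\delta\xi,\delta^2w)$ with small $\delta$. Then $|z_b-z_a|\le K\delta|\xi_b-\xi_a|$. By (5.1), increasing sequences in the dilated attractor are strict chains.

For $j\ge1$, list the addresses consisting of $j$ copies of the symbol $m$, the symbol $1$, an arbitrary word of length $Lj$, and then only ones. This block has $m^{Lj}$ points at mutual distances at least $\delta r^{(L+1)j+1}$. Lemma 3.9, with $L\to\infty$, gives
$$q(\phi_m)\ge\frac{\log m}{\log(1/r)}\longrightarrow\frac2\gamma\qquad(m\to\infty).$$
Letting $\gamma\downarrow2\theta/\pi$ and using (1.3) proves the claim.

## 6 Conclusion

On a Hadamard manifold of finite dimension at least two, a $C^1$ viscosity map admits Halpern's fluctuation bound exactly when it is integrable. A nonzero twist forces a larger exponent on every stable convergent method. The upper bounds hold for pseudomonotone Lipschitz-type equilibrium problems coupled with a fixed point problem.

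For positive twist in a fixed dimension, we have bounded $q(\phi)$ but have not found its exact value. The criterion for contractions that are only Lipschitz, and lower bounds for methods that depend discontinuously on the data, are also left open.
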